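# The price of an unknown horizon for entropic stochastic mirror descent in smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Stochastic Primal Gradient Method (stochastic mirror descent) with the entropy prox-function. The problems are $L$-smooth and convex on the simplex of $\mathbb{R}^n$, with an unbiased oracle of variance at most $\sigma^2$. Devolder's horizon-free stepsizes reach the optimal rate $1/\sqrt{k}$ only up to a factor $\ln k$. We determine how far this factor can be reduced when the approximate solution may be built in an arbitrary way.

For predetermined stepsizes, fixed $n\ge3$ and a positive nondecreasing sequence $h_k$, a worst-case expected error $O(h_k/\sqrt{k})$ is attainable if and only if $\sum_k 1/(kh_k^2)<\infty$. For Devolder's stepsizes the factor $\ln k$ is exact, so tail averaging does not remove it, although the feasible set is bounded.

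We then consider all adaptive policies that fix each stepsize before seeing the stochastic gradient it multiplies. If $K$ is large and $(\log_2K)^2\le n\le\exp(K^{1/3})$, each of them has worst-case error at least of order $\min\{\sigma,L\}\sqrt{\ln n\,\ln K/k}$ at some $k\in[\sqrt K,K]$. This order is attained when $\sigma\le L/2$ and the noise term dominates on that range.

**Keywords:** stochastic optimization, mirror descent, smooth convex optimization, stepsize policies, lower complexity bounds.

## 1 Introduction

We consider the problem $\min_{x\in Q}f(x)$, where $f$ is convex, its gradient is Lipschitz-continuous with constant $L$, and this gradient is observed with a noise of level $\sigma$. We ask what the primal gradient method loses when the number of iterations is not known in advance.

Let $R^2$ bound the prox-function at a solution. When the number $k$ of iterations is known, the Mirror Descent SA method [1, 10, 11] has expected error $O(LR^2/k+\sigma R/\sqrt{k})$, as shown by Lan [8]. Devolder [3] calls this scheme the Stochastic Primal Gradient Method (SPGM) and looks for stepsizes that do not depend on the horizon. His dual and fast gradient methods, which accumulate gradients as in dual averaging [12], keep the noise term $\sigma R/\sqrt{k}$ at every iteration. For the SPGM, his bound has an additional factor $\ln k$.

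This factor could be an artifact of the analysis. When the Bregman distance is bounded on $Q$, averaging the second half of the search points removes it [10]. Remark 9 of [3] asserts the same whenever $Q$ is bounded. For the entropy on the simplex, however, $Q$ is bounded and the Bregman distance is not. We prove that in this setup a power of the logarithm is unavoidable.

1. **The classical bound is exact for each stepsize sequence** (Theorem 1). Let $n\ge3$ and $\sigma\le L/2$, and let the stepsizes $0<\gamma_i\le1/(2L)$ be predetermined. The worst-case error of the best output rule is, up to absolute constants,
$$\min\Big\{L,\ \min_{1\le j\le k}\frac{R^2+\sigma^2\sum_{i<j}\gamma_i^2}{\sum_{i<j}\gamma_i}\Big\}.$$
2. **The attainable horizon-free rates are characterized** (Theorem 2). With predetermined stepsizes, the factor $\ln k$ can be lowered to $\sqrt{\ln k}\,\ln\ln k$, but not to $\sqrt{\ln k\,\ln\ln k}$. With the stepsizes of [3] it cannot be lowered at all, so Remark 9 of [3] fails in the entropy setup.
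3. **Adaptive stepsizes do not remove the loss** (Theorem 3). Suppose that each stepsize is any function of the past, including exact values and gradients at all search points. For large $K$ and $(\log_2K)^2\le n\le\exp(K^{1/3})$, a factor $\sqrt{\ln K}$ still appears at some iteration $k\le K$.

The lower bounds hold for every output rule, because the search points fail to reach the region where two different objective functions can be told apart.

The closest earlier result is due to Orabona and Pál [13], see also [4]. They show that online mirror descent with stepsizes of order $1/\sqrt{k}$ can have linear regret when the Bregman distance is unbounded. Their losses change adversarially, and their stepsize rule is fixed. Here a single smooth function is observed with i.i.d. noise, and the stepsizes are free.

In the Euclidean setup, several recent works concern the last iterate. Grimmer and Shen [5] compute its exact worst-case error for short steps. Kornowski and Shamir [7] prove a polylogarithmic loss for horizon-free stepsizes on non-smooth problems. Li, Chen and Wang [9] determine the frontier of time-uniform high-probability rates. Their lower bound is also governed by the ratio $\sum\gamma_i^2/\sum\gamma_i$, and we claim no novelty for the passage from this ratio to a summability condition. What is new here is that the ratio limits every output rule, at a single iteration and on a compact set, and that the obstruction survives adaptivity.

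Our examples use a known effect: noise across a valley of minimizers produces a drift towards the flatter part of the valley (see for instance [2]). We direct this drift away from the solution and control it for stepsizes of arbitrary size.

Section 2 presents the problem class and the scheme. Section 3 constructs the difficult problems. Section 4 treats predetermined stepsizes and Section 5 adaptive ones.

## 2 Smooth convex problem on the simplex with stochastic oracle

### 2.1 Problem class and setup

Let $n\ge3$, $L>0$, $\sigma>0$ and $Q=\{x\in\mathbb{R}^n_+:\sum_ix^i=1\}$. We use the norm $\|\cdot\|_1$ and the prox-function $d(x)=\ln n+\sum_ix^i\ln x^i$. Its minimizer is $x_0=(1/n,\dots,1/n)$, and its Bregman distance is $V(x,z)=\sum_ix^i\ln(x^i/z^i)$. We put
$$R^2=\max_{x\in Q}d(x)=\ln n,\qquad \mu=\min\{\sigma,L/2\}.$$

A *problem* consists of a differentiable function $f$ satisfying
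$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|_1^2,\qquad\forall x,y\in Q,\tag{2.1}$$
and an oracle $G(x,\xi)$ satisfying
$$E[G(x,\xi)]=\nabla f(x),\qquad E\|G(x,\xi)-\nabla f(x)\|_\infty^2\le\sigma^2.\tag{2.2}$$
Successive calls use independent copies of $\xi$. This is the $l_1$ setup of [3], without bias or composite term. We write $f^*=\min_Qf$.

### 2.2 Scheme

**Stochastic Primal Gradient Method (SPGM)**

- **Initialization.** Start from $x_0$.
- **Iteration $k\ge0$.**
  1. Choose a stepsize $\gamma_k\in[0,\infty)$.
  2. Obtain $G_k=G(x_k,\xi_k)$.
  3. Compute $x_{k+1}=\arg\min_{x\in Q}\{\gamma_k\langle G_k,x\rangle+V(x,x_k)\}$, that is, $x_{k+1}^i\propto x_k^i\exp(-\gamma_kG_k^i)$.
- **Approximate solution.** After $k$ iterations, return a point $y_k\in Q$.

A *policy* specifies $\gamma_k$ and $y_k$ as measurable functions of $G_0,\dots,G_{k-1}$ and of an independent random seed. It knows $n$, $L$ and $\sigma$. We also let it use the exact data $f(x_i),\nabla f(x_i)$ for $i\le k$. This strengthens the lower bounds, and the upper bounds do not use these data. The policy is not given $f^*$.

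The stepsizes are *predetermined* if they form a fixed numerical sequence. The rule for $y_k$ remains arbitrary in that case.

The error of a policy is
$$\mathcal E_k=\sup E[f(y_k)-f^*],$$
where the supremum is taken over all problems, separately for each $k$.

### 2.3 The known upper bound

Write $S_j=\sum_{i<j}\gamma_i$. Suppose that the stepsizes are predetermined and $0<\gamma_i\le1/(2L)$. Theorem 2 of [3], together with $\gamma_i^2/(1-L\gamma_i)\le2\gamma_i^2$, gives
$$E[f(\bar y_j)-f^*]\le\frac{R^2+2\sigma^2\sum_{i<j}\gamma_i^2}{S_j},\qquad\text{where }\ \bar y_j=\frac1{S_j}\sum_{i<j}\gamma_ix_{i+1}.\tag{2.3}$$

To cover long steps as well, we define
$$t_i=\mu\gamma_i,\qquad P_j=\sum_{i<j}\min\{t_i,t_i^2\},\qquad B_k=\min_{1\le j\le k}\frac{R^2+P_j}{S_j}.\tag{2.4}$$
A ratio with $S_j=0$ is read as $+\infty$. For adaptive policies these quantities are random.

## 3 A family of difficult problems

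### 3.1 Construction

Write $n=r+2p$ with integers $r,p\ge1$. We call the first $r$ coordinates *test coordinates*, and we split the others into two sets $I_+$ and $I_-$ of size $p$. Let $v$ be the vector equal to $1$ on $I_+$, to $-1$ on $I_-$ and to $0$ elsewhere. Put
$$u(x)=\langle v,x\rangle,\qquad s(x)=\sum_{j=1}^rx^j,\qquad w(x)=\frac{u(x)}{2-s(x)}.$$
Since $|u|\le1-s$ on $Q$, we have $|w|\le1/2$.

Let $\varphi_1,\dots,\varphi_r$ be convex functions on $[0,1]$ whose derivatives are Lipschitz-continuous with constant $L/2$. We consider
$$f(x)=\frac{\mu\,u(x)^2}{2(2-s(x))}+\sum_{j=1}^r\varphi_j(x^j),\qquad G(x,\xi)=\nabla f(x)+\mu\xi v,\tag{3.1}$$
where $\xi=\pm1$ with equal probabilities.

The second derivative of the first term of $f$ in a direction $z$ is
$$\frac{\mu\,\big(u(z)+w(x)s(z)\big)^2}{2-s(x)}\in\big[0,\ \mu\|z\|_1^2\big].$$
As $\mu\le L/2$, condition (2.1) holds. The noise has mean zero and norm $\mu\le\sigma$, so (2.2) holds too.

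We compare members of this family by the classical two-point argument.

**Lemma 1.** Let $f$ and $\tilde f$ be of the form (3.1), with the same $r$ and $v$. Assume that their values and gradients coincide on a closed set $X\subset Q$, and that
$$(f(x)-f^*)+(\tilde f(x)-\tilde f^*)\ge\Delta,\qquad\forall x\in Q.$$
Then every policy satisfies $\mathcal E_k\ge\frac\Delta2\,\mathrm{Prob}(x_0,\dots,x_k\in X)$, where the probability refers to the run on $f$.

*Proof.* Run the policy on both problems with the same seed and the same variables $\xi_i$. On the event considered, induction shows that both runs have the same search points $x_0,\dots,x_k$ and receive the same information. Hence they return the same $y_k$, and their errors add up to at least $\Delta$. Outside this event the errors are nonnegative. It remains to take expectations. □

### 3.2 Effect of the noise on the search points

Write $s_k=s(x_k)$ and $w_k=w(x_k)$. On $I_\pm$, the components of $G_k$ are $\pm\mu(w_k+\xi_k)$. On the test coordinate $j$, the component is $\mu w_k^2/2+\varphi_j'(x_k^j)$.

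Therefore $x_k$ is proportional to the vector with components $e^{\pm\theta_k}$ on $I_\pm$ and $e^{\eta_k^j}$ on the test coordinates, where $\theta_0=\eta_0^j=0$ and
$$\theta_{k+1}=\theta_k-t_k(w_k+\xi_k),\qquad\eta_{k+1}^j=\eta_k^j-\frac{t_kw_k^2}2-\gamma_k\varphi_j'(x_k^j).\tag{3.2}$$
In particular,
$$\frac{t_k}2\le|\theta_{k+1}-\theta_k|\le\frac{3t_k}2.\tag{3.3}$$

Put $T_k=\tanh\theta_k$. Then $w_k=\frac{1-s_k}{2-s_k}T_k$, so that
$$|w_k|\le\frac{|T_k|}2,\qquad\text{and}\qquad\frac{w_k^2}2\ge\frac{T_k^2}{72}\ \text{ if }s_k\le\frac45.\tag{3.4}$$
We measure the test coordinates by the ratios
$$\rho_k^j=\frac{x_k^j}{1-s_k}=\frac{e^{\eta_k^j}}{2p\cosh\theta_k}.\tag{3.5}$$
Note that $s_k\le4/5$ if and only if $\sum_j\rho_k^j\le4$.

The next lemma says that $\theta_k$ cannot stay too close to zero, whatever the stepsizes are.

**Lemma 2.** For every policy and every problem (3.1), there is an event $\mathcal A$ of probability at least $9/10$ on which
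$$\ln\cosh\theta_k+12\sum_{i<k}t_iT_i^2\ge\frac{P_k}9-\ln10,\qquad\forall k\ge0.\tag{3.6}$$

*Proof.* Condition on the seed and on $\xi_0,\dots,\xi_{k-1}$. This fixes $t=t_k$, $T=T_k$ and $w=w_k$. Put $Z=t(w+\xi_k)$ and $Y=T\tanh Z$. The addition formula and (3.3) give
$$\frac{\cosh\theta_{k+1}}{\cosh\theta_k}=(1-Y)\cosh Z\ge(1-Y)\cosh\frac t2.\tag{3.7}$$
We claim that, conditionally,
$$E\Big[\frac1{1-Y}\Big]\le\exp(12\,tT^2).\tag{3.8}$$

- If $|T|\ge1/2$, then $1-Y\ge1-\tanh|Z|\ge e^{-2|Z|}\ge e^{-3t}$, and $3t\le12\,tT^2$.
- If $|T|<1/2$, then $|Y|<1/2$ and so $1/(1-Y)\le1+Y+2Y^2$. Since $\tanh$ is odd and 1-Lipschitz, (3.4) gives
$$|E[Y]|=\frac{|T|}2\,\big|\tanh(t+tw)-\tanh(t-tw)\big|\le t|T||w|\le\frac{tT^2}2.$$
Moreover $Y^2\le T^2|Z|\le\frac32tT^2$. Hence the expectation in (3.8) is at most $1+\frac72tT^2$.

This proves (3.8). By (3.7) and (3.8), the process
$$M_k=\frac1{\cosh\theta_k}\prod_{i<k}\Big[\cosh\frac{t_i}2\,\exp(-12\,t_iT_i^2)\Big]$$
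is a nonnegative supermartingale with $M_0=1$. Ville's inequality [14] states that such a process satisfies $\mathrm{Prob}(\sup_kM_k\ge\lambda)\le1/\lambda$. We take $\mathcal A=\{\sup_kM_k<10\}$.

It remains to check that $\ln\cosh(t/2)\ge\min\{t,t^2\}/9$. For $t\le1$ we have $\ln\cosh(t/2)\ge\ln(1+t^2/8)\ge t^2/9$. For $t\ge1$, convexity gives $\ln\cosh(t/2)\ge t\ln\cosh(1/2)\ge t/9$. □

By (3.2), the oscillations of $\theta_k$ push all test coordinates towards zero.

**Lemma 3.** Assume that $\varphi_j'\ge-\varepsilon_j$ on $[0,1]$. On the event $\mathcal A$, for every $k$ such that $s_i\le4/5$ for all $i<k$, we have
$$\ln\rho_k^j\le-\ln(2p)+\varepsilon_jS_k-\frac{P_k}{8000}+\frac1{100}.\tag{3.9}$$

*Proof.* By (3.2), (3.4) and (3.5),
$$\ln\rho_k^j\le-\ln(2p)+\varepsilon_jS_k-\Big(\ln\cosh\theta_k+\frac1{72}\sum_{i<k}t_iT_i^2\Big).$$
Since $\ln\cosh\theta_k\ge0$, the term in parentheses is at least $1/864$ times the left-hand side of (3.6). It is therefore at least $P_k/7776-(\ln10)/864$, which implies (3.9). □

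**Remark 1.** A Euclidean projection would stop a coordinate at zero and forget any further push. The entropic step records the whole push in the logarithm of the coordinate. All of it must be undone before the coordinate becomes large again.

## 4 Predetermined stepsizes

### 4.1 General lower bound

**Theorem 1.** Let $n\ge3$ and $k\ge1$, and let the stepsizes be predetermined.

1. For every output rule, $\mathcal E_k\ge c_0\min\{L,B_k\}$, where $c_0=9\cdot10^{-6}$.
2. If $\sigma\le L/2$ and $0<\gamma_i\le1/(2L)$ for all $i$, then $P_j=\sigma^2\sum_{i<j}\gamma_i^2$, and some output rule satisfies $\mathcal E_k\le3\min\{L,B_k\}$.

*Proof.* 1. Take $r=1$ if $n$ is odd. If $n$ is even, take $r=2$ and $\varphi_2=0$. In both cases $n\le4p$. Put $\varepsilon=\min\{L,B_k\}/8000$, and define $f$ and $\tilde f$ by (3.1) with, respectively,
$$\varphi_1(z)=-\varepsilon z,\qquad\tilde\varphi_1(z)=-\varepsilon z+6\varepsilon\,(z-\tfrac23)_+^2.$$
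Both are admissible because $12\varepsilon\le L/2$. Their values and gradients coincide on $X=\{x\in Q:x^1\le2/3\}$.

Every value of $x^1\in[0,1]$ is compatible with $u(x)=0$. Hence $f^*=-\varepsilon$ and $\tilde f^*\le-2\varepsilon/3$. With $b=x^1-2/3$, we obtain
$$(f(x)-f^*)+(\tilde f(x)-\tilde f^*)\ge\varepsilon\big(\tfrac13-2b+6b_+^2\big)\ge\frac\varepsilon6.$$

Consider the run on $f$. If $r=2$, then $\eta_i^2\le0$ for all $i$, so the ratio (3.5) of the second test coordinate never exceeds $1/2$. Thus, in both cases, $\rho_i^1\le2$ implies $s_i\le4/5$.

We show by induction that on $\mathcal A$ we have $\rho_j^1\le2$ for all $j\le k$. This is true for $j=0$. If it is true for all indices below $j$, then Lemma 3 applies. By (2.4), $\varepsilon S_j\le(R^2+P_j)/8000$. Since $R^2=\ln n>1$, it follows that
$$\ln\rho_j^1\le-\ln(2p)+\frac{R^2}{8000}+\frac1{100}\le\ln\frac n{2p}\le\ln2.$$

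Finally, $x_j^1\le\rho_j^1/(1+\rho_j^1)\le2/3$. So $x_0,\dots,x_k\in X$ on $\mathcal A$, and Lemma 1 gives $\mathcal E_k\ge\frac9{10}\cdot\frac\varepsilon{12}\ge c_0\min\{L,B_k\}$.

2. Here $\mu=\sigma$ and $t_i\le1$, which gives the formula for $P_j$. If $B_k\le L$, return $\bar y_j$ for an index $j$ attaining the minimum in (2.4). By (2.3), its expected error is at most $2B_k$.

If $B_k>L$, return a minimizer $y$ of $\langle G_0,\cdot\rangle$ on $Q$. For a solution $x^*$, (2.1) gives
$$f(y)-f^*\le\langle\nabla f(x_0),y-x^*\rangle+2L\le2\|G_0-\nabla f(x_0)\|_\infty+2L.$$
The expectation of the right-hand side is at most $2\sigma+2L\le3L$. □

We have not tried to optimize the constants.

**Corollary 1.** Fix $n\ge3$, $L$ and $\sigma$, and use the stepsizes of [3, Section 3.3.2],
$$\gamma_i=\frac{L+\frac\sigma{2R}\sqrt{i+1}}{\big(L+\frac\sigma R\sqrt{i+1}\big)^2}.$$
Then every output rule satisfies
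$$\liminf_{k\to\infty}\frac{\sqrt k}{\ln k}\,\mathcal E_k\ge\frac{c_0\,\mu^2R}{4\sigma}.$$

*Proof.* We have $\gamma_i\sim R/(2\sigma\sqrt i)$. Hence $S_j\sim R\sqrt j/\sigma$ and $P_j\sim\mu^2R^2\ln j/(4\sigma^2)$. Since $\ln j/\sqrt j$ eventually decreases to zero, $B_k\sim\mu^2R\ln k/(4\sigma\sqrt k)$. Theorem 1 concludes the proof. □

The rate $\ln k/\sqrt k$ proved in [3] is thus exact for these stepsizes. In particular, the $O(1/\sqrt k)$ bound for tail averaging in [3, Remark 9] does not hold in the $l_1$ setup. The usual argument for it requires a bound on $V$, which the diameter of $Q$ does not provide.

**Remark 2.** The loss can be much more than logarithmic. Let $\sigma\le L/2$, start with $\gamma_0=1/(2L)$, and halve the stepsize every $m$ iterations. The first stage contributes at least half of each $S_j$, so $\sum_{i<j}\gamma_i^2\ge\gamma_0S_j/2$. Theorem 1 gives $\mathcal E_k\ge c_0\sigma^2/(4L)$ for all $k$ and all $m$.

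### 4.2 Choice of stepsizes

A suitable constant stepsize makes $B_k$ of order $\mu R/\sqrt k$ at one given large $k$. No sequence can do so at many different scales.

**Lemma 4.** Every sequence of nonnegative stepsizes satisfies
$$\sum_{k\ge1}\frac1{k^2}\Big(\frac\mu{B_k}-1\Big)_+^2\le\frac4{R^2}.\tag{4.1}$$

*Proof.* Put $b_i=t_i/(R^2+P_{i+1})$ if $t_i\le1$, and $b_i=0$ otherwise. The terms $t_i>1$ with $i<j$ add up to at most $P_j$. Therefore
$$\frac\mu{B_k}=\max_{1\le j\le k}\frac{\sum_{i<j}t_i}{R^2+P_j}\le1+\sum_{i<k}b_i.$$
On the other hand,
$$b_i^2\le\frac{P_{i+1}-P_i}{(R^2+P_{i+1})^2}\le\frac1{R^2+P_i}-\frac1{R^2+P_{i+1}},$$
so $\sum_ib_i^2\le1/R^2$. We conclude by Hardy's inequality [6, Theorem 326], which states that $\sum_{k\ge1}\big(\frac1k\sum_{i<k}b_i\big)^2\le4\sum_ib_i^2$ for nonnegative $b_i$. □

**Theorem 2.** Fix $n\ge3$, $L>0$ and $\sigma>0$, and let $(h_k)_{k\ge1}$ be positive and nondecreasing. There exists a policy with predetermined stepsizes and $\mathcal E_k=O(h_k/\sqrt k)$ if and only if
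$$\sum_{k\ge1}\frac1{k\,h_k^2}<\infty.\tag{4.2}$$

*Proof.* Consider any policy with predetermined stepsizes. Theorem 1 gives $\mathcal E_k\ge c_0\min\{\mu,B_k\}$, that is, $c_0\mu/\mathcal E_k\le1+(\mu/B_k-1)_+$. By Lemma 4,
$$\sum_{k\ge1}\frac1{k^2\mathcal E_k^2}\le\frac2{c_0^2\mu^2}\Big(\frac{\pi^2}6+\frac4{R^2}\Big).\tag{4.3}$$
If $\mathcal E_k=O(h_k/\sqrt k)$, this implies (4.2).

Conversely, assume (4.2) and take
$$\gamma_i=\min\Big\{\frac1{2L},\ \frac R{\sigma h_{i+1}\sqrt{i+1}}\Big\}.\tag{4.4}$$
These stepsizes are square-summable. They are also nonincreasing, so $S_k\ge k\gamma_{k-1}$. By (2.3), the output $\bar y_k$ has error $O(1/k+h_k/\sqrt k)=O(h_k/\sqrt k)$. □

**Remark 3.** By (4.3), for any constant $C$ the iterations $k$ with $\mathcal E_k\le C/\sqrt k$ have a finite sum of reciprocals. The optimal rate therefore fails at most iterations.

## 5 Adaptive stepsizes

An adaptive policy could measure the slope $\varepsilon$ in the proof of Theorem 1 and tune its stepsizes to it. We now show it many slopes at once. It cannot know which one matters without exploring them, and each exploration makes the later ones more expensive.

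### 5.1 General lower bound

**Theorem 3.** There are absolute constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$ be an integer and let $(\log_2K)^2\le n\le\exp(K^{1/3})$.

1. Every policy of Section 2.2, even one that knows $K$, satisfies
$$\max_{\sqrt K\le k\le K}\sqrt k\,\mathcal E_k\ge c\,\mu R\sqrt{\ln K}.$$
2. Some policy with predetermined stepsizes satisfies
$$\mathcal E_k\le\frac{6LR^2}k+3\sigma R\sqrt{\frac{1+\ln K}k},\qquad1\le k\le K.$$

In particular, suppose that $\sigma\le L/2$ and $K\ge(LR/\sigma)^4$. Then the best possible value of the maximum in part 1 is $\Theta(\sigma R\sqrt{\ln K})$. For the Stochastic Dual Gradient Method, the same maximum is $O(\sigma R)$ by [3, Theorem 5].

Part 2 follows from (2.3) with the stepsizes (4.4) for the constant sequence $h_k=\sqrt{1+\ln K}$. Indeed, for $k\le K$ we then have $\sigma^2\sum_{i<k}\gamma_i^2\le R^2$, so $\mathcal E_k\le3R^2/(k\gamma_{k-1})$. We now prove part 1.

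### 5.2 Choice of the problems

Let $\ell=\lfloor\log_2K\rfloor$. Choose $r\in\{\lfloor\ell/2\rfloor-1,\lfloor\ell/2\rfloor\}$ so that $n-r$ is even, and put $p=(n-r)/2$. For $j=1,\dots,r$, define
$$k_j=2^{\ell+1-j},\qquad H=\frac{\mu R\sqrt r}{64000},\qquad\varepsilon_j=\frac H{\sqrt{k_j}},\qquad a=\frac1{4r}.$$
All $k_j$ lie in $[\sqrt K,K]$.

We have $\varepsilon_j/\mu\le K^{-1/12}\sqrt r$ and $r\le\log_2K$. Also $r\le\sqrt n/2$, which gives $2pa\ge\sqrt n/4$. Hence, if $K_0$ is large enough,
$$a\le\frac1{10},\qquad\varepsilon_j\le\frac\mu{16000},\qquad\frac{\varepsilon_j}a\le\frac\mu2,\qquad\ln(2pa)\ge\frac{R^2}{8000}+\frac1{100}.\tag{5.1}$$

Consider the convex function
$$\omega(z)=-z+\frac{(z-a)_+^2}{2a}.$$
It satisfies $\omega'\ge-1$, and it attains its minimum $-3a/2$ at $z=2a$.

Let $f_0$ be the function (3.1) with $\varphi_j=\varepsilon_j\omega$ for all $j$. For $1\le j\le r$, let $f_j$ be obtained from $f_0$ by replacing $\varphi_j(z)$ with $-\varepsilon_jz$. By (5.1), these $r+1$ problems are admissible. They do not depend on the policy. The values and gradients of $f_0$ and $f_j$ coincide on $X_j=\{x\in Q:x^j\le a\}$.

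**Lemma 5.** For all $x\in Q$ and $1\le j\le r$, we have $(f_0(x)-f_0^*)+(f_j(x)-f_j^*)\ge\varepsilon_j/4$.

*Proof.* Since $2ar=1/2$, the set $Q$ contains a point with $u=0$ and all test coordinates equal to $2a$. It also contains a point with $u=0$, with coordinate $j$ equal to $1/2$, and with the other test coordinates equal to $2a$. Comparing with these two points, and writing $z=x^j$, we get
$$f_0(x)-f_0^*\ge\varepsilon_j\big(\omega(z)+\tfrac32a\big),\qquad f_j(x)-f_j^*\ge\varepsilon_j\big(\tfrac12-z\big).$$
The minimum of $\omega(z)-z$ is $-4a$, attained at $z=3a$. The sum is thus at least $\varepsilon_j(1-5a)/2\ge\varepsilon_j/4$. □

To apply Lemma 3, we must rule out that long steps move most of the mass onto the test coordinates.

**Lemma 6.** In the run on $f_0$, we have $s_k\le4/5$ for all $k$, for all stepsizes and all realizations of the noise.

*Proof.* Put $\kappa=1/250$ and
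$$\Phi_k^j=\frac1{2p}\exp\big(\eta_k^j-\kappa(|\theta_k|-1)_+\big).$$
Since $\cosh\theta\ge\exp((|\theta|-1)_+)$, we have $\rho_k^j\le\Phi_k^j$. We prove by induction on $k$ that $\Phi_k^j\le16a$ for all $j$. This implies $\sum_j\rho_k^j\le4$, that is, $s_k\le4/5$.

For $k=0$, (5.1) gives $\Phi_0^j=1/(2p)\le a$. Assume the bound at step $k$, so that $s_k\le4/5$, and fix $j$. As $\varepsilon_j\le\kappa\mu/2$, (3.2) gives
$$\eta_{k+1}^j-\eta_k^j\le t_k\Big(\frac\kappa2-\frac{w_k^2}2\Big).\tag{5.2}$$
There are three cases.

- Suppose $|\theta_k|\ge1$. By (3.4), $w_k^2/2\ge(\tanh1)^2/72\ge2\kappa$. Thus $\eta^j$ decreases by at least $3\kappa t_k/2$. By (3.3), $(|\theta|-1)_+$ decreases by at most $3t_k/2$. Hence $\Phi_{k+1}^j\le\Phi_k^j$.
- Suppose $|\theta_k|<1$ and $x_k^j\ge2a$. Then $\varphi_j'(x_k^j)\ge0$, so $\eta_{k+1}^j\le\eta_k^j$ by (3.2). Since $(|\theta_k|-1)_+=0$, again $\Phi_{k+1}^j\le\Phi_k^j$.
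- Suppose $|\theta_k|<1$ and $x_k^j<2a$. Then $\Phi_k^j=\rho_k^j\cosh\theta_k\le10a\cosh1$. By (3.3), $(|\theta_{k+1}|-1)_+\ge t_k/2-2$. Together with (5.2), this gives $\Phi_{k+1}^j\le10a\,e^{2\kappa}\cosh1\le16a$. □

### 5.3 Proof of the lower bound

Fix a policy and consider its run on $f_0$. Let $\mathcal A$ be the event of Lemma 2, and put
$$\mathcal A_j=\{x_0,\dots,x_{k_j}\in X_j\},\qquad j=1,\dots,r.$$
We claim that on $\mathcal A$, at least $r/2$ of the events $\mathcal A_j$ occur.

Suppose that $\mathcal A$ occurs and $\mathcal A_j$ does not. Then $\rho_i^j\ge x_i^j>a$ for some $i\le k_j$. By Lemma 6, we may apply Lemma 3. With (5.1), it gives
$$\varepsilon_jS_i>\ln(2pa)-\frac1{100}+\frac{P_i}{8000}\ge\frac{R^2+P_i}{8000}.$$
Therefore $B_k\le8000\,\varepsilon_j\le\mu/2$ for all $k\ge k_j$. Since $\sum_{k_j\le k<2k_j}k^{-2}\ge1/(2k_j)$, we obtain
$$\sum_{k_j\le k<2k_j}\frac1{k^2}\Big(\frac\mu{B_k}-1\Big)_+^2\ge\frac1{2k_j}\Big(\frac\mu{16000\,\varepsilon_j}\Big)^2=\frac8{rR^2}.$$
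The intervals $[k_j,2k_j)$ are disjoint, and Lemma 4 holds for every realization of the stepsizes. So at most $r/2$ indices $j$ can have this property, which proves the claim.

Taking expectations, we get $\sum_j\mathrm{Prob}(\mathcal A_j)\ge\frac9{10}\cdot\frac r2$. Lemmas 1 and 5 give $\mathcal E_{k_j}\ge\frac{\varepsilon_j}8\,\mathrm{Prob}(\mathcal A_j)$. Consequently,
$$\frac1r\sum_{j=1}^r\sqrt{k_j}\;\mathcal E_{k_j}\ge\frac{9H}{160}.$$
For large $K$ we have $r\ge\frac12\ln K$, and part 1 of Theorem 3 follows. □

The proof shows that the loss also holds on average over the horizons $k_1,\dots,k_r$.

**Remark 4.** Some rules, such as AdaGrad with a scalar stepsize, let $\gamma_k$ depend on the current norm $\|G_k\|_\infty$. A change of oracle covers them. Replace $w_k+\xi_k$ by a random sign $D_k\in\{-1,1\}$ with mean $w_k$, generated from an independent uniform variable. The variance of the oracle is then $\mu^2(1-w_k^2)\le\sigma^2$.

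Our proofs use only the bounds $\frac12\le|D_k|\le\frac32$ and $|E[\tanh(tD_k)]|\le t|w_k|$, and both remain true. Moreover, $\|G_k\|_\infty=\mu$ identically whenever $|\varphi_j'|\le\mu/2$ for all $j$. This is the case in Theorem 3 by (5.1). It is also the case in Theorem 1 if we take $\varepsilon=\min\{\mu,B_k\}/8000$.

Hence Theorem 3 holds when $\gamma_k$ may also depend on $\|G_k\|_\infty$. Likewise, Theorem 2 holds when $\gamma_k$ is any function of $k$ and $\|G_0\|_\infty,\dots,\|G_k\|_\infty$.

**Remark 5.** Theorem 3 uses one test coordinate for each scale of the horizon. We do not know whether general adaptive stepsizes can remove the loss in a fixed dimension. Our results also do not cover stepsizes that depend on the whole vector $G_k$ or on $f^*$.
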